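# Proximal Steps for Deep Submodular Regularizers via Sparse Maximum Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*— The OSCAR regularizer groups features through one concave function of the support size, and its proximal step costs no more than a sort. Nesting concave functions gives deep submodular regularizers, which can express overlapping hierarchies of groups. This paper reduces their proximal step, at high accuracy, to maximum flows on sparse graphs. We assume real arithmetic and Lipschitz concave activations given by value oracles. For a network of depth $L$ with $N$ input–output paths, polylogarithmically many flows on $\tilde O(NL^2)$ arcs suffice. This takes almost-linear time when no hidden unit is shared and the depth and precision are subpolynomial. With arbitrary sharing, $\tilde O(\kappa L)$ flows on $\tilde O(S)$ arcs suffice, where $\kappa$ bounds the variation of the slopes along a path and $S$ is the cost of one forward evaluation of the regularizer. We also prove an oracle lower bound for every architecture. Under the strong exponential time hypothesis, sharing requires essentially quadratic time already at depth three, which matches both algorithms.**

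***Index Terms*— Deep submodular functions, feature grouping, maximum flow, proximal step, structured sparsity.**

## I. Introduction

Structured sparse models are commonly trained by proximal gradient methods, so the cost of the proximal step decides which structures can be used at scale. Zhong and Kwok [1] showed that for OSCAR [2] this step is a sort followed by group merging. Automatic feature grouping therefore costs about as much as evaluating the regularizer. The general network flow and submodular solvers that they discuss are far slower.

OSCAR is generated by a single concave function of the number of selected features. Features, however, often belong to overlapping groups, which belong to larger groups, with diminishing costs at each level. Such structures are described by deep submodular functions [3], [4], which are feedforward networks with positive weights and concave activations. It is natural to ask how far the conclusion of [1] survives in this class.

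There are two obstacles. First, a hidden unit can take exponentially many values, so its states cannot be listed in a graph. Second, a multiplicative approximation of the regularizer is not enough, because the groups in the solution depend on cancellation between the regularizer and the data.

In this paper, we approximate the *residual* of the regularizer at the current dual point, and rebuild the approximation after each flow computation. In the real-arithmetic model of Section II-B, we obtain the following.

1. For any concave nondecreasing Lipschitz activations, the proximal step reduces to polylogarithmically many maximum flows on $\tilde O(NL^2)$ arcs. Here $L$ is the depth and $N$ is the number of input–output paths. If no hidden unit is shared, $N$ is at most the size of the network, however much the feature groups overlap. The main step runs group merging at every unit to find the few states of that unit that matter.
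2. If the slopes vary by a factor of at most $\kappa$ along each path, shared units need not be unfolded. Then $\tilde O(\kappa L)$ flows on $\tilde O(S)$ arcs suffice, where $S$ is the cost of evaluating the regularizer by a forward sweep.
3. Polynomial dependence on depth is unavoidable in the oracle model. Under the strong exponential time hypothesis (SETH), sharing forces essentially quadratic time at depth three.

To our knowledge, the best earlier bound for general nested activations on $d$ features is $\tilde O(dS+d^3)$, from generic submodular minimization. Even for overlapping OSCAR penalties, the published exact graph reductions are quadratic in the group sizes. The contribution is theoretical, and no experiments are reported.

Section II gives the background. Section III develops the solver, Section IV gives the lower bounds, and Section V concludes. Proofs are collected in the Appendix.

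## II. Related Work

### A. OSCAR and Submodular Regularizers

Let $V=\{1,\dots,d\}$ and $[i]=\{1,\dots,i\}$, and write $x(A)=\sum_{i\in A}x_i$. A nondecreasing submodular function $F$ with $F(\emptyset)=0$ defines the convex regularizer [5]

$$\Omega(\beta)=\int_0^\infty F(\{i:|\beta_i|>\tau\})\,d\tau .$$

Its proximal step at $a\in\mathbb R^d$ is

$$\beta^*=\arg\min_\beta\ \tfrac12\|\beta-a\|^2+\Omega(\beta). \tag{1}$$

OSCAR is the case $F(A)=\sum_{k=1}^{|A|}(\lambda_1+\lambda_2(d-k))$.

The base polytope $B(F)$ consists of the vectors $x$ with $x(A)\le F(A)$ for all $A$ and $x(V)=F(V)$. These vectors are nonnegative. The vertices of $B(F)$ are the *greedy vectors* $x_i=F([i])-F([i-1])$, over all orderings of $V$ [6].

### B. Deep Submodular Functions [3], [4]

A *network* is a directed acyclic graph whose sources are the features and whose only sink is the output $o$. Its nonsource vertices are *units*. Its edges, called *wires*, have weights $w_{vu}>0$, and there are no parallel wires. Define

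$$f_i(A)=1_A(i),\qquad g_v=\sum_{u\to v}w_{vu}f_u,\qquad f_v=\varphi_v(g_v),\qquad F=f_o .$$

Each activation $\varphi_v$ is concave, nondecreasing and 1-Lipschitz, with $\varphi_v(0)=0$. Every $f_v$ is then nondecreasing and submodular.

Other Lipschitz constants can be moved into the weights. An activation such as $\sqrt t$ can be replaced by its chord below the least positive value of $g_v$, which leaves $F$ unchanged.

For example, $\sum_G\varphi_G(|A\cap G|)$ gives OSCAR-type penalties on overlapping groups $G$. Applying further concave functions to partial sums gives groups of groups. The class grows strictly with depth [4].

Let $V_v$ be the set of features with a path to $v$, with $V_i=\{i\}$. The weight of a path is the product of its wire weights. Let $W_v$ be the total weight of the paths from $v$ to $o$, with $W_o=1$. Let $\sigma_v$ be the least slope of $\varphi_v$ on $[0,g_v(V)]$. In the following table, a path runs from a feature to $o$.

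| Symbol | Meaning |
|---|---|
| $m$ | number of wires |
| $L$ | largest number of units on a path (taken to be at least 2) |
| $N$ | number of paths |
| $U$ | total weight of all paths, so that $F(V)\le U$ |
| $S$ | $\sum_{u\to v}\lvert V_u\rvert$ |
| $\kappa$ | largest product of $1/\sigma_v$ along a path, omitting its first unit |

Along the prefixes of any ordering, $f_v$ changes at most $|V_v|$ times. One forward *sweep* thus computes the greedy vectors of all units, and hence $\Omega(\beta)$, in $\tilde O(S)$ time. Note that $\sum_v|V_v|\le S\le\min\{dm,NL\}$, where the sum is over units.

A unit is *shared* if it has several outgoing wires. Features may always have many.

We count exact real arithmetic operations and evaluations of activations at unit cost. The notation $\tilde O$ hides polylogarithmic factors in the size parameters in use and in the ratios $U/\epsilon$ and $\|a\|_\infty/\epsilon$, where $\epsilon$ is the accuracy.

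### C. Flow-Based and Generic Solvers

Mairal *et al.* [7] used flows for overlapping $\ell_\infty$ groups. For sums of concave functions of cardinalities, Kolmogorov's algorithm [8] is quadratic in the total group size. Veldt *et al.* [9] give exact graphs with $O(\sum_G|G|^2)$ arcs, and sparse graphs that approximate the function multiplicatively. Stobbe and Krause [10] treat one layer of weighted concave terms by smoothing. For deeper functions, the cutting plane method [11] needs $\tilde O(d)$ greedy vectors and $\tilde O(d^3)$ further operations.

Our outer iteration follows Axiotis *et al.* [12], who repeatedly approximate residual functions by graph cuts. For a term on $k$ features, their graph has $O(k^2)$ arcs and loses a factor $O(k^2)$. We also use the encoding of ordered labels by chains [13], [14], bisection over level sets [15], and the shadow construction from martingale transport [16].

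Two algorithmic results are used without proof. A maximum flow and minimum cut on $n$ arcs with integer capacities at most $C\ge2$ can be found deterministically in $n^{1+o(1)}\log C$ time [17], [18]. Using dynamic trees [19], a flow can be decomposed into cycles and $O(n)$ paths in $\tilde O(n)$ time, when only the endpoints and values of the paths are reported.

## III. Efficient Proximal Step for Deep Regularizers

We first pass to the set problem

$$\min_{A\subseteq V}\ F(A)-b(A),\qquad b\in\mathbb R^d. \tag{2}$$

*Proposition 1:* Let $0<\epsilon\le\|a\|_\infty$. A point within Euclidean distance $\epsilon$ of $\beta^*$ can be found by solving $O(\log(2d\|a\|_\infty/\epsilon))$ instances of (2) to additive error $\epsilon^4/(32d\|a\|_\infty^3)$. Each instance is built in $\tilde O(S)$ time, and its parameters are at most $N$, $U$, $\kappa$, $L+1$ and $2S$.

When solving (2) to error $\epsilon$, we replace $\varphi_v$ by its linear interpolant on $\lceil 2LU/\epsilon\rceil$ equal intervals of $[0,g_v(V)]$, extended with its last slope. If $g_v(V)=0$, we use the identity. This changes $F$ by at most $\epsilon/2$ and does not increase $\kappa$ (Appendix H). The interpolant is never stored. Its values, its slopes and maximizers of $\lambda\varphi_v(t)-\theta t$ are found exactly by binary search.

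For $x\in B(F)$, the *residual* is $h(A)=F(A)-x(A)\ge0$. For a capacitated digraph containing the ground set among its nodes, the *cut function* $H(A)$ is the least capacity leaving a node set whose intersection with the ground set is $A$. Our aim is a small graph with $H$ comparable to $h$.

### A. Properties of the Residual for Arbitrary Activations

Unfold the network into a tree, with one leaf for each of the $N$ paths. In a copy of a unit whose path to $o$ has weight $W$, use the activation $W\varphi_v(t/W)$, which is again 1-Lipschitz. All weights then move to the leaves:

$$f_\ell(X)=c_\ell1_X(\ell),\qquad g_v=\sum_{u\to v}f_u,\qquad \sum_\ell c_\ell=U .$$

In this subsection the ground set is the set $E$ of leaves, and $E_u$ is the set of leaves below $u$. The original function is recovered by selecting all the leaves of each selected feature. Fix $x\in B(F)\subset\mathbb R^E$.

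*1) Removing the Cancellation:* For $\lambda,\theta\in[0,1]$, define

$$\mu_u(\lambda)=\min_{X\subseteq E_u}\{\lambda f_u(X)-x(X)\},\qquad M_v(\theta)=\sum_{u\to v}\mu_u(\theta),$$

$$R_u(X,\lambda)=\lambda f_u(X)-x(X\cap E_u)-\mu_u(\lambda),\qquad Q_v(X,\theta)=\sum_{u\to v}R_u(X,\theta),$$

$$\Psi_v(\lambda,\theta)=\max_{0\le t\le U}\{\lambda\varphi_v(t)-\theta t\},\qquad e_v(\lambda,\theta)=\Psi_v(\lambda,\theta)+M_v(\theta)-\mu_v(\lambda).$$

Clearly $R_u,Q_v\ge0$. Since $\mu_o(1)=0$, we have $h(X)=R_o(X,1)$.

*Proposition 2:* For each unit $v$, $\min_\theta e_v(\lambda,\theta)=0$ and

$$R_v(X,\lambda)=\min_{\theta\in[0,1]}\{e_v(\lambda,\theta)+Q_v(X,\theta)\}. \tag{3}$$

The function $e_v$ is submodular on $[0,1]^2$. Both $M_v$ and $\mu_v$ are concave with at most $|E_v|+1$ linear pieces. If the pieces of $M_v$ are $\theta t_k-\xi_k$, then

$$\mu_v(\lambda)=\min_k\{\lambda\varphi_v(t_k)-\xi_k\}. \tag{4}$$

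The lines in (4) are already ordered by slope, so one pass with a stack finds their lower envelope. This is the counterpart of the group merging in [1]: removing a line merges two adjacent groups. All the envelopes are found in $\tilde O(NL)$ time.

*2) Few Labels per Unit:* Recursion (3) has only nonnegative terms, but $\theta$ is continuous. On a linear piece of $M_v$, however, $Q_v(X,\cdot)$ is affine and nonnegative for *every* $X$. One grid therefore serves all sets.

*Proposition 3:* Let $0<\gamma\le\rho\le1/4$. The interval $[0,1]$ can be divided into $O(|E_v|\rho^{-1}\log(1/\gamma))$ closed cells $I_k$, with representatives $\theta_k\in I_k$, such that $M_v$ is linear on each cell and

$$(1-\rho)Q_v(X,\theta_k)\le Q_v(X,\theta)\le(1+\rho)Q_v(X,\theta_k)+\gamma\, c(E_v) \tag{5}$$

for all $X$ and all $\theta\in I_k$.

The number of cells depends on the leaves below $v$, and not on the grids chosen for its children. This is why the size does not grow exponentially with depth.

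*3) A Sparse Graph:* We treat the cells as ordered labels and encode each wire by a graph.

*Proposition 4:* Consider a tree with $N$ leaves, depth at most $L$, and leaf weights $c_\ell\ge0$ of sum at most $U$. For $x\in B(F)$ and $0<\delta\le U$, one can build a graph with $O(NL^2\log^2(NLU/\delta))$ arcs whose cut function satisfies

$$h(X)/8-\delta\le H(X)\le h(X)\qquad\text{for all }X\subseteq E. \tag{6}$$

The construction takes $NL^2\log^{O(1)}(NLU/\delta)$ time.

### B. Properties of the Residual for Shared Units

Unfolding can make $N$ exponential in $L$. We now work on the original network and keep one vector for each unit, used by all its parents.

*Definition 1:* A *system of shares* assigns the $i$th coordinate vector $y^i$ to feature $i$, and a vector $y^v\ge0$ supported on $V_v$ to unit $v$. With $c^v=\sum_{u\to v}w_{vu}y^u$, it must satisfy

$$h_v(A):=\varphi_v(c^v(A))-y^v(A)\ge0\quad\text{for all }A,\qquad h_v(V)=0 .$$

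*Proposition 5:* The greedy vectors of the units for a common ordering form a system of shares. For every system of shares, $x=y^o$ belongs to $B(F)$, and its residual satisfies

$$h(A)\le\sum_vW_vh_v(A). \tag{7}$$

Each $h_v$ is the residual of a single unit, so Proposition 4 gives a small graph for it. The difficulty is that changing one share changes the constraints of every later unit. The next result shows that these changes can be propagated exactly.

*Proposition 6:* Suppose $\kappa<\infty$, and let $0<\delta\le U$. Given a system of shares, one can build a graph containing $V$ such that:

1. its cut function satisfies $H(A)\ge h(A)/(8\kappa L)-\delta$ for all $A$;
2. every feasible flow that is conserved outside $V$, with net outflow $\Delta$ on $V$, can be converted into a system of shares with output vector $y^o+\Delta$.

The size of the graph and the times for construction and conversion are $S\log^{O(1)}(2SU/\delta)$.

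### C. Algorithm

Algorithm 1 maintains $x\in B(F)\subset\mathbb R^V$ in one of two ways.

In the *unfolded version*, it stores a base on the leaves, and $x_i$ is the sum over the leaves of feature $i$. It uses the graph of Proposition 4, with each feature joined to its leaves by infinite arcs in both directions. The net outflow of any flow from the leaves satisfies $\Delta(X)\le H(X)\le h(X)$ and $\Delta(E)=0$. Adding it to the stored base therefore gives another base. Here we put $\alpha=8$.

In the *shared version*, it stores a system of shares and uses Proposition 6. Here $\alpha=8\kappa L$.

**Algorithm 1** Solving (2) to Additive Error $\epsilon\le U$

1. Set $\delta=\epsilon/(4\alpha)$, and initialize with greedy vectors.
2. Build the graph for the current residual.
3. Add arcs from a source to each $i\in V$ with capacity $(b_i-x_i)_+$, and from each $i$ to a sink with capacity $(x_i-b_i)_+$.
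4. Cap all capacities at $2U$. Round them down to multiples of $\delta/n$, where $n$ is the number of arcs.
5. Compute a maximum flow, of value $\nu$, and a minimum cut. Let $A$ be the set of features on its source side.
6. If $\nu\le2\delta$, return $A$. Otherwise, update the stored vectors by this flow and go to step 2.

*Proposition 7:* Algorithm 1 returns an $\epsilon$-optimal set after $O(\alpha\log(\alpha U/\epsilon))$ iterations.

Together, these propositions give the main result.

*Theorem 1:* Let $F$ be a deep submodular function in the model of Section II-B. Problem (2) can be solved to additive error $\epsilon$, and (1) to Euclidean error $\epsilon$, by either of the following deterministic reductions:

a) $\tilde O(1)$ maximum flows, each on $\tilde O(NL^2)$ arcs;

b) if $\kappa<\infty$, $\tilde O(\kappa L)$ maximum flows, each on $\tilde O(S)$ arcs.

The capacities are integers with $\tilde O(1)$ bits. The other work is $\tilde O(NL^2)$ in a) and $\tilde O(\kappa LS)$ in b). If $F$ is integer valued and $b$ (respectively, $a$) is integral, the exact solution is obtained within the same bounds with $\epsilon=1/(3d^2)$.

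*Corollary 1:* Suppose that $\log(2+U/\epsilon)$ and $\log(2+\|a\|_\infty/\epsilon)$ are $m^{o(1)}$.

1. If no unit is shared and $L=m^{o(1)}$, the proximal step takes $m^{1+o(1)}$ time.
2. With arbitrary sharing, it takes $S^{1+o(1)}$ time if $L\le3$ or $\kappa L=m^{o(1)}$.

The case $L\le3$ includes every network with two hidden layers, whatever its activations. The condition on $\kappa$ holds, for example, at constant depth with activations $\log(1+t)$ or $1-e^{-t}$ and bounded $g_v(V)$. Units that receive only features are unrestricted.

## IV. Lower Bounds

The bounds above can exceed $m$ because of depth or sharing. Both effects are unavoidable.

*Theorem 2:*

a) Fix any network and set all its weights to 1. Suppose a randomized algorithm solves (1) to error $1/(300L(N+1)\sqrt d)$ with probability at least $2/3$, for all inputs and all activations with $\kappa\le2$. Then it makes at least $\frac13\sum_v|V_v|$ activation evaluations in the worst case, where the sum is over units.

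b) Assume SETH. For no $c>0$ can (1) be solved to error $1/(3\sqrt d)$ in $O(m^{2-c})$ time by a deterministic word-RAM algorithm. This holds even when $L=3$, $\kappa\le2$, the activations are given by explicit formulas, and $F$ and $a$ take polynomially bounded integer values.

If $d$ features feed a chain of $L$ units, part a) gives $\Omega(dL)$ evaluations, although $m<d+L$. Since $S\le dm$, part b) shows that the worst-case bound $m^{2+o(1)}$ implied by Corollary 1 is optimal up to a subpolynomial factor under SETH.

## V. Conclusion

The proximal step of a deep submodular regularizer can be reduced to sparse maximum flows. At subpolynomial depth and precision, this takes almost-linear time when no unit is shared. With sharing, it takes almost the time of one forward sweep if there are at most two hidden layers or the slopes are well conditioned.

Two gaps remain. We do not obtain the bound $S^{1+o(1)}$ for deeper networks that have both extensive sharing and saturating activations. Also, for unshared networks the upper bound is quadratic in the depth, while the lower bound is linear.

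## Appendix

### A. Proof of Proposition 1

By changing signs, assume $a\ge0$, and put $\bar a=\|a\|_\infty$. Then $\beta^*\in[0,\bar a]^d$. Define $F_\tau(A)=F(A)+\tau|A|-a(A)$. On this box, the objective of (1) equals a constant plus

$$\int_0^{\bar a}F_\tau(\{i:\beta_i>\tau\})\,d\tau .$$

Take the least $D$ with $\eta=\bar a/2^D\le\epsilon^2/(4d\bar a)$. The accuracy $\epsilon'=\epsilon^4/(32d\bar a^3)$ satisfies $2^D\epsilon'\le\epsilon^2/(4\bar a)$.

Start with $A_0=V$ and $A_{2^D}=\emptyset$. In each of $D$ rounds, consider all consecutive indices $k^-<k^+$ whose sets $B=A_{k^-}$ and $C=A_{k^+}$ are defined. At the midpoint $k$, let $A_k$ be an $\epsilon'$-minimizer of $F_{k\eta}$ over $C\subseteq A\subseteq B$.

Let $\mathrm{err}(k)=F_{k\eta}(A_k)-\min F_{k\eta}$, and set it to zero at the two initial indices. Let $X$ minimize $F_\tau$ for $\tau=k\eta$, and put $Y=X\cap B$. By submodularity and $k^-\eta\le\tau\le k^+\eta$,

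$$F_\tau(Y)-F_\tau(X)\le F_\tau(B)-F_\tau(X\cup B)\le\mathrm{err}(k^-),$$

$$F_\tau(Y\cup C)-F_\tau(Y)\le F_\tau(C)-F_\tau(Y\cap C)\le\mathrm{err}(k^+).$$

At an initial index, the corresponding differences vanish. Since $Y\cup C$ is feasible, $\mathrm{err}(k)\le\mathrm{err}(k^-)+\mathrm{err}(k^+)+\epsilon'$. Hence all errors are at most $2^D\epsilon'$.

Set $\beta_i=\eta\,|\{k\ge1:i\in A_k\}|$. For $\tau\in[(k-1)\eta,k\eta)$, its level set is $A_k$, which minimizes $F_\tau$ to error $d\eta+2^D\epsilon'$. Strong convexity gives

$$\|\beta-\beta^*\|^2\le2\bar a(d\eta+2^D\epsilon')\le\epsilon^2 .$$

It remains to express each round as one instance of (2). The blocks $B\setminus C$ partition $V$. On a block, $X\mapsto F(C\cup X)-F(C)$ is computed by the vertices whose supports meet that block, with activations

$$t\mapsto\varphi_v(g_v(C)+t)-\varphi_v(g_v(C)).$$

One sweep gives all the offsets $g_v(C)$. Add these networks using a new output unit with the identity activation. Each original path appears once, and each support is divided among the blocks, which gives the stated parameters. The sum is separable over blocks, so an $\epsilon'$-minimizer is $\epsilon'$-optimal on each block. ∎

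### B. Proof of Proposition 2

For $t\in[0,U]$ and $\lambda\in[0,1]$,

$$\lambda\varphi_v(t)=\min_{\theta\in[0,1]}\{\Psi_v(\lambda,\theta)+\theta t\}, \tag{8}$$

with the minimum attained at $\lambda$ times the right slope of $\varphi_v$ at $t$. Taking $t=g_v(X)$ gives (3).

The children of $v$ have disjoint leaf sets, so $\min_XQ_v(X,\theta)=0$ for every $\theta$. Minimizing (3) over $X$ gives $\min_\theta e_v=0$. Thus $\mu_v(\lambda)=\min_\theta\{\Psi_v(\lambda,\theta)+M_v(\theta)\}$, and (8) yields (4).

For a leaf, $\mu_\ell(\lambda)=\min\{0,\lambda c_\ell-x_\ell\}$ has at most one breakpoint. Summation at most adds the numbers of breakpoints, and (4) does not increase their number. This proves the bound on the pieces.

Finally, let $\lambda\le\lambda'$ and $\theta\le\theta'$. We claim that

$$\Psi_v(\lambda,\theta)+\Psi_v(\lambda',\theta')\le\Psi_v(\lambda',\theta)+\Psi_v(\lambda,\theta').$$

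Let $t,t'$ attain the two maxima on the left. If $t\ge t'$, use $t,t'$, in this order, on the right. The sum increases by $(\lambda'-\lambda)(\varphi_v(t)-\varphi_v(t'))\ge0$. Otherwise use $t',t$, and it increases by $(\theta'-\theta)(t'-t)\ge0$. Adding functions of one variable preserves the inequality, so $e_v$ is submodular. ∎

### C. Proof of Proposition 3

Parametrize a linear piece of $M_v$ by $s\in[0,1]$. On this piece, $Q_v=(1-s)q_0+sq_1$ with $q_0,q_1\ge0$.

Cut the piece at $1/2$, at the points $\gamma(1+\rho)^i<1/2$ for $i\ge0$, and at their mirror images. Represent each cell by its endpoint farther from $1/2$. By symmetry, it suffices to consider the left half.

If the representative is $s_0\ge\gamma$, then throughout the cell

$$s_0\le s\le(1+\rho)s_0,\qquad(1-\rho)(1-s_0)\le1-s\le1-s_0 ,$$

which gives (5). On $[0,\gamma]$, we have $Q_v\ge(1-\rho)q_0$. Also $Q_v\le q_0+\gamma c(E_v)$, because the slope of $Q_v$ in $\theta$ is a difference of two numbers in $[0,c(E_v)]$.

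Each piece has $O(\rho^{-1}\log(1/\gamma))$ cells, and Proposition 2 bounds the number of pieces. ∎

### D. Proof of Proposition 4

We begin with a decomposition of nonnegative submodular tables.

*Lemma 1:* Let $P(j,k)\ge0$ be submodular on $\{0,\dots,p\}\times\{0,\dots,q\}$, with $\min_kP(j,k)=0$ for every $j$. Put $\pi(k)=\min_jP(j,k)$, $P'=P-\pi$ and $D_l(j)=P'(j,l)-P'(j,l-1)$. Then each $D_l$ is nonincreasing, and

$$P(j,k)=\pi(k)+\sum_{1\le l\le k}(D_l(j))_++\sum_{k<l\le q}(-D_l(j))_+ . \tag{9}$$

*Proof:* Monotonicity of $D_l$ is submodularity. The table $P'$ is nonnegative and has a zero in every row and column. Its zeros are closed under coordinatewise maximum and minimum.

Fix $j$ and a zero $(j,k_0)$. For $l>k_0$, choose a zero $(j',l-1)$. Then $(\max\{j,j'\},l-1)$ is a zero, so $D_l(j)\ge D_l(\max\{j,j'\})\ge0$. For $l\le k_0$, choose a zero $(j',l)$. Then $(\min\{j,j'\},l)$ is a zero, so $D_l(j)\le0$. Summing the differences from $k_0$ to $k$ gives (9). ∎

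*Discretization.* Apply Proposition 3 with $\rho=1/(2L)$ and $\gamma=\delta/(2LU)$. Number the cells of each unit from 0 in *decreasing* order of $\theta$, and call these numbers its labels. A leaf has label 1 if it is in $X$, and 0 otherwise. Give $o$ a dummy parent with one label, whose representative is 1.

For a vertex whose parent has representatives $\lambda_j$, define the table

$$P_v(j,k)=\min_{\theta\in I_k}e_v(\lambda_j,\theta)$$

if it is a unit, and

$$P_\ell(j,1)=(\lambda_jc_\ell-x_\ell)_+,\qquad P_\ell(j,0)=(x_\ell-\lambda_jc_\ell)_+$$

if it is a leaf. All entries lie in $[0,2U]$.

These tables satisfy the hypotheses of Lemma 1. For leaves this is immediate. For units, $\min_\theta e_v=0$ gives the zeros. To obtain submodularity, apply that of $e_v$ to minimizers for two crossing pairs of labels, using the fact that the cells are ordered.

Let $\tilde R_u(X,\lambda_j)$ be the least sum of the tables in the subtree of $u$, including $P_u$, given $X$ and the parent's label $j$. At leaves, $\tilde R_\ell=R_\ell$. For a vertex of height $t$,

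$$(1-\rho)^t\tilde R_u\le R_u\le(1+\rho)^t\big(\tilde R_u+t\gamma c(E_u)\big). \tag{10}$$

Both inequalities follow by induction. For the first, take the minimizing $\theta$ in (3) and a cell $I_k$ containing it. Then (5) gives $R_v\ge P_v(j,k)+(1-\rho)Q_v(X,\theta_k)$. For the second, take the optimal label $k$ for $\tilde R_v$, and the $\theta\in I_k$ attaining $P_v(j,k)$. Then (3) and (5) give $R_v\le P_v(j,k)+(1+\rho)Q_v(X,\theta_k)+\gamma c(E_v)$. In each case, apply (10) to the children.

Since $(1-\rho)^L\ge1/2$ and $(1+\rho)^L\le2$, the function $\tilde h=\tilde R_o(\cdot,1)$ satisfies

$$\tilde h/2\le h\le2\tilde h+\delta . \tag{11}$$

*The graph.* For now, fix a node $\top$ on the source side and a node $\bot$ on the sink side. Represent a vertex with labels $0,\dots,q$ by a chain $z_0=\top,z_1,\dots,z_q,z_{q+1}=\bot$, with infinite arcs $z_{k+1}\to z_k$. Finite cuts correspond to labelings: label $k$ puts exactly $z_0,\dots,z_k$ on the source side. For a leaf, $z_1$ is its ground-set node.

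Let $z'_0,\dots,z'_{p+1}$ be the parent's chain. The three kinds of terms in (9) are encoded as follows.

- The term $\pi(k)$ is an arc $z_k\to z_{k+1}$ of that capacity.
- A term $1_{k\ge l}\,\psi(j)$, with $\psi\ge0$ nonincreasing, uses arcs $z_l\to z'_{j+1}$ of capacity $\psi(j)-\psi(j+1)$, where $\psi(p+1)=0$.
- A term $1_{k<l}\,\psi(j)$, with $\psi\ge0$ nondecreasing, uses arcs $z'_j\to z_l$ of capacity $\psi(j)-\psi(j-1)$, where $\psi(-1)=0$.

Since $\sum_v|E_v|\le NL$, the total number of labels is $K=O(NL^2\log(1/\gamma))$. Before encoding each $\psi$, round its values down to the set $\{0\}\cup\{2^i\delta/K:i\ge0\}$. It remains monotone, and now needs only $O(\log(KU/\delta))$ nonzero arcs. Each rounded value is at least $\psi/2-\delta/K$.

The resulting cut function lies between $\tilde h/2-\delta$ and $\tilde h$. Halve all capacities. By (11), we obtain (6) with the stated number of arcs.

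We can now release $\top$ and $\bot$. Since $h(\emptyset)=h(E)=0$, there are cuts $Y_0,Y_1$ of zero capacity that place both nodes correctly and meet $E$ in $\emptyset$ and $E$, respectively. For any cut $Y$, the cut $(Y\cup Y_0)\cap Y_1$ places both nodes correctly and contains the same leaves as $Y$. Its capacity is no larger, by submodularity and nonnegativity of cuts. Thus releasing the two nodes does not change $H$.

*Running time.* On $I_k$, write $M_v(\theta)=\theta t-\xi$. By convexity and (8), a minimizer defining $P_v(j,k)$ is the point of $I_k$ closest to $\lambda_j\varphi_v'(t)$, where $\varphi_v'$ is the right slope. Any entry therefore takes polylogarithmic time.

The function $e_v$ is jointly convex on $[0,1]\times I_k$. Hence $P_v(j,k)$ is a convex function of $\lambda_j$, as are the leaf tables. Binary search over the distinct representatives finds $\pi(k)$. Binary search also finds each jump of a rounded monotone function $\psi$. The work is thus polylogarithmic per label, and no table is written out in full. ∎

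### E. Proof of Proposition 5

For greedy vectors, $c^v([i])=g_v([i])$ and $y^v([i])=\varphi_v(c^v([i]))$. Hence $y^v$ is a greedy vector of $A\mapsto\varphi_v(c^v(A))$, as required.

For any system of shares, induction along the network gives $y^v(A)\le f_v(A)$ and $c^v(A)\le g_v(A)$, with equality at $A=V$. Thus $y^o\in B(F)$. Since $\varphi_v$ is 1-Lipschitz,

$$f_v(A)-y^v(A)\le h_v(A)+\sum_{u\to v}w_{vu}\big(f_u(A)-y^u(A)\big).$$

The differences vanish at the features. Expanding from $o$ gives (7). ∎

### F. Proof of Proposition 6

The following lemma is a discrete form of the shadow construction of [16].

*Lemma 2:* Let $T\ge0$ be an $n\times n$ matrix with $K$ nonzero entries, and let $G\in\mathbb R^n$. In $\tilde O(K+n)$ time, one can find $T'\ge0$ with at most $3n$ nonzero entries, the same row and column sums as $T$, and $T'G=TG$.

*Proof:* Sort the columns by $G_j$, and lay out their sums as consecutive intervals on a line. For a vector $p\ge0$, call $\sum_jp_j$ its mass, $\sum_jp_jG_j$ its moment, and their ratio its mean.

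Take a nonzero row $p$, and slide a window with the same mass along the line. Its moment is continuous and nondecreasing. The two extreme positions give the least and greatest moments possible for that mass. Some window $p'$ therefore has the same moment as $p$.

We show that if $p$ is replaced by $p'$, the other rows can be repaired while preserving their masses and moments and all column sums. Assume $p'\ne p$. The vectors $P=(p'-p)_+$ and $Q=(p-p')_+$ have equal mass and moment. Columns strictly inside the window are used completely by $p'$, so $Q$ vanishes there. Write $Q=Q^-+Q^+$, where $Q^-$ lies at or before the first column of the window and $Q^+$ lies at or after the last.

The other rows hold at least $P_j$ in column $j$. Remove that amount from them. Replace each removed unit of mass by the mixture of the normalized vectors $Q^-$ and $Q^+$ whose mean is $G_j$. Such a mixture exists because $G_j$ lies between their means. The total amounts used have the mass and moment of $Q$, so they are exactly the masses of $Q^-$ and $Q^+$. If one part vanishes or the two means coincide, every $G_j$ on the support of $P$ equals the mean of $Q$, and we use normalized $Q$ instead.

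The algorithm need not perform this repair. It assigns the window to the row, deletes it from the line, and continues with the next row. Each window exhausts all but at most two of its columns, giving at most $3n$ entries in total.

To find a window, maintain prefix masses and moments in a balanced tree. Binary searches locate the columns containing its two ends, and one linear equation gives its position. ∎

*The graph.* For each unit $v$, apply Proposition 4 to $W_vh_v$ with error $\delta/S$. This is the residual of a single unit whose total input weight is $W_vc^v(V)\le U$. Multiply its capacities by $1/(\kappa L)$, and join all these graphs at their feature nodes. Their cut functions add, so (7) gives assertion 1. The size bound follows from $\sum_v|V_v|\le S$.

*Gains.* Let $r^v_j=y^v_j/c^v_j$, with $r^v_j=1$ if $c^v_j=0$. The constraints for $\{j\}$, $V\setminus\{j\}$ and $V$ give $\sigma_vc^v_j\le y^v_j\le c^v_j$. Hence $\sigma_v\le r^v_j\le1$. In one backward sweep, compute

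$$G^o_j=1,\qquad G^u_j=\sum_{u\to v}w_{vu}r^v_jG^v_j\quad(j\in V_u). \tag{12}$$

For every unit $u$, the definition of $\kappa$ gives $G^u_j\ge W_u/\kappa$.

For a matrix $T$, let $\partial T$ be the vector of row sums minus column sums. Decompose the given flow inside the graph of $v$, and let $\Pi^v_{ij}$ be the total value of its paths from $i$ to $j\ne i$. Then $\Delta=\sum_v\partial\Pi^v$.

Put $\Theta^v_{ij}=\Pi^v_{ij}/G^v_j$. Every path from $A$ to $V\setminus A$ crosses a cut of capacity at most $W_vh_v(A)/(\kappa L)$. Therefore

$$\sum_{i\in A,\,j\notin A}\Theta^v_{ij}\le h_v(A)/L . \tag{13}$$

Taking $A=V\setminus\{j\}$ shows that column $j$ of $\Theta^v$ sums to at most $y^v_j/L$.

*The update.* Set $T^i=0$ at each feature. Process the units in topological order, and put

$$C^v=\sum_{u\to v}w_{vu}T^u,\qquad T^v=C^v\operatorname{diag}(r^v)+\Theta^v . \tag{14}$$

Immediately replace $T^v$ by its compression from Lemma 2, on the index set $V_v$ and with $G=G^v$. This preserves its column sums, $\partial T^v$, and $\partial(T^v\operatorname{diag}G^v)$.

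The new share is $y^v+\partial T^v$, and the new input vector is $c^v+\partial C^v$. A wire $u\to v$ carries $O(|V_u|)$ entries, so the update takes the stated time.

By induction, column $j$ of $T^v$ sums to at most $(t/L)y^v_j$, where $t$ is the height of $v$. Hence the new shares are nonnegative, and column $j$ of $C^v$ sums to at most $(1-1/L)c^v_j$.

*Feasibility.* Fix $v$ and $A$, and drop the superscript $v$. Define

$$s_j=1_A(j)+\frac{L}{L-1}\sum_i\frac{C_{ij}}{c_j}\big(1_A(i)-1_A(j)\big),$$

omitting the sum when $c_j=0$. The column bound gives $s_j\in[0,1]$. Let $X$ be a random set containing each $j$ with probability $s_j$. Taking expectations in $y(X)\le\varphi_v(c(X))$ and using Jensen's inequality gives

$$y(A)+\tfrac{L}{L-1}\,\partial(C\operatorname{diag}r)(A)\le\varphi_v\!\big(c(A)+\tfrac{L}{L-1}\,\partial C(A)\big).$$

By (13), we also have $y(A)+L\,\partial\Theta(A)\le\varphi_v(c(A))$. Average these two inequalities with weights $1-1/L$ and $1/L$. Concavity gives

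$$y(A)+\partial T(A)\le\varphi_v\big(c(A)+\partial C(A)\big).$$

Equality holds at $A=V$, since both increments have sum zero. The new vectors thus form a system of shares.

*The output.* Multiply the second equation of (14) on the right by $\operatorname{diag}(G^v)$, apply $\partial$, and sum over the units. By (12),

$$\sum_v\partial(T^v\operatorname{diag}G^v)=\sum_{u\ne o}\partial(T^u\operatorname{diag}G^u)+\sum_v\partial\Pi^v .$$

Cancelling gives $\partial T^o=\Delta$, which proves assertion 2. ∎

### G. Proof of Proposition 7

Put $D(x)=-\sum_i(b_i-x_i)_+$. For every $A$,

$$F(A)-b(A)-D(x)=h(A)+(x-b)_+(A)+(b-x)_+(V\setminus A). \tag{15}$$

Let $\Gamma\ge0$ be the minimum of (15). Taking $A=\{i:b_i>x_i\}$ gives $\Gamma\le U$.

Applying the flow moves each $x_i$ toward $b_i$ without passing it. It increases $D(x)$ by exactly $\nu$ and keeps $x$ in $B(F)$. Hence $\nu\le\Gamma\le U$, and the minimum cut contains no arc that was capped.

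Rounding loses at most $\delta$ on this cut, and $H\ge h/\alpha-\delta$. The set $A$ of step 5 therefore satisfies

$$\Gamma\le F(A)-b(A)-D(x)\le\alpha(\nu+2\delta).$$

If $\nu\le2\delta$, then $A$ is $\epsilon$-optimal, since $D(x)$ is a lower bound on (2). Otherwise $\Gamma>2\delta$, and the update reduces $\Gamma$ by $\nu\ge\Gamma/(2\alpha)$. This can happen only $O(\alpha\log(U/\delta))$ times. ∎

### H. Proofs of Theorem 1 and Corollary 1

We may decrease $\epsilon$ so that it is at most $U$, and at most $\|a\|_\infty$ when solving (1) with $a\ne0$.

Interpolation with $K$ intervals lowers $\varphi_v$ by at most $g_v(V)/K$ on $[0,g_v(V)]$, and keeps its slopes in $[\sigma_v,1]$. The new inputs remain in that interval. Propagating the errors as in Appendix E shows that $F$ decreases by at most

$$\sum_vW_vg_v(V)/K\le LU/K\le\epsilon/2,$$

since $W_vg_v(V)$ is at most the total weight of the paths through $v$.

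Run Algorithm 1 on the interpolated network with error $\epsilon/2$. Propositions 4, 6 and 7 give both bounds for (2), and Proposition 1 gives them for (1). After scaling by $n/\delta$, the capacities in step 4 are integers at most $2Un/\delta$.

For integer data, an error below 1 in (2) is zero. In (1), let $G$ be a maximal group of coefficients with a common nonzero magnitude, and let $B$ contain the coefficients of larger magnitude. Varying the common magnitude shows that it equals

$$\frac{\sum_{i\in G}|a_i|-F(B\cup G)+F(B)}{|G|}.$$

Every coordinate of $\beta^*$ is therefore a fraction with denominator at most $d$. Distinct such fractions differ by at least $1/d^2$, so continued fractions recover $\beta^*$ from an approximation with error $1/(3d^2)$.

For the corollary, use the maximum flow bound of Section II-C. If no unit is shared, a path is determined by its first wire, so $N\le m$. If $L\le3$, a path is determined by its feature and its second wire, or by its only wire. Hence $N\le S$. ∎

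### I. Proof of Theorem 2

We use two facts for $a\ge0$. If $a\in B(F)$, then $a^T\beta\le\Omega(\beta)$ for all $\beta$, so $\beta^*=0$. If $a(A)\ge F(A)+\delta$ for some $A$, then $\|\beta^*\|\ge\delta/\sqrt d$. Indeed, $a-\beta^*$ is a subgradient of the sublinear function $\Omega$, so $(a-\beta^*)(A)\le\Omega(1_A)=F(A)$.

*a)* Give every unit the activation

$$\varphi(t)=t-\frac{t^2}{4L(N+1)}\qquad(0\le t\le N+1),$$

extended linearly. All inputs to units are at most $N$. All slopes are at least $1-1/(2L)$, so their product along a path is at least $1/2$ and $\kappa\le2$. Let $a$ be the greedy vector of this base instance, for which $\beta^*=0$.

For a unit $v$, the numbers $g_v([i])$ with $i\in V_v$ are at least $1/2$ and differ from each other by at least $1/2$. For each such pair $(v,i)$, form a new instance by replacing $\varphi_v$ with its chord on the interval of radius $1/4$ around $g_v([i])$. Keep $a$ unchanged.

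The new instance still has $\kappa\le2$. The value $f_v([i])$ drops by $1/(64L(N+1))$, and $F([i])$ drops by at least half that amount. The required accuracy therefore distinguishes it from the base instance.

An evaluation differs from its base value in at most one of these $\sum_v|V_v|$ instances. On the base instance, the algorithm must query each modified interval with probability at least $1/3$. Summing these probabilities proves the claim.

*b)* Let $p_1,\dots,p_n,q_1,\dots,q_n\in\{0,1\}^D$, with $D=\lceil\log^2n\rceil$. Under SETH, deciding whether some $q_j^Tp_i=0$ is impossible in $O(n^{2-c})$ time for every $c>0$ [20]. We may assume that all $q_j\ne0$.

Put $M=D+1$, $p_0=0$, $\bar s=D(Mn+1)$ and $C=4\bar s$. There are $d=n$ features. Feature $i$ feeds $D$ identity units with weight vector $M\mathbf 1+p_i-p_{i-1}$. These feed $n$ further units, the $j$th with weight vector $q_j$. Zero wires and unused units are omitted. The input of the $j$th unit on a prefix is

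$$s_j([i])=Mi\,q_j^T\mathbf 1+q_j^Tp_i\le\bar s .$$

For $i\ge1$, this is a positive multiple of $M$ exactly when $q_j^Tp_i=0$.

Let $\chi$ be the indicator of the positive multiples of $M$. Give these $n$ units the piecewise linear activation with values

$$\varphi(s)=s-\frac{s^2+\chi(s)}{C},\qquad s=0,1,\dots,\bar s ,$$

extended with its last slope. The second differences of $s^2+\chi(s)$ are nonnegative, so $\varphi$ is concave. Its slopes lie in $[1/2,1]$. The output adds these units with weight $C$. Thus $F$ is integer valued, $L=3$, $\kappa\le2$ and $m=O(nD)$.

Let $F_0=\sum_j(Cs_j-s_j^2)$ and $a_i=F_0([i])-F_0([i-1])\ge0$. This vector is computed in $O(nD^2)$ time from $\sum_jq_j$ and $\sum_jq_jq_j^T$. Moreover,

$$a([i])-F([i])=|\{j:q_j^Tp_i=0\}| .$$

If there is no orthogonal pair, $a$ is a greedy vector of $F$, and $\beta^*=0$. Otherwise $\|\beta^*\|\ge1/\sqrt d$. A solution with error $1/(3\sqrt d)$ distinguishes the two cases. ∎
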